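\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}

\begin{document}

\title{Optimal and Nearly Optimal Randomized Mechanisms for Strategyproof Facility Location on the Line:\\ Minimizing the Sum of $p$th Powers of Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner must place one facility on the real line using locations reported by strategic agents, each of whom wants to minimize his expected distance to it. Feigenbaum, Sethuraman and Ye showed that, for every $p\ge1$, the best deterministic strategyproof mechanism approximates the $L_p$ norm of the distances within $2^{1-1/p}$. Equivalently, it approximates the sum of their $p$th powers within $2^{p-1}$. Feldman and Wilf found the best randomized ratio for the expected sum of squares, and asked about other exponents.

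We show that the best randomized ratio for the expected sum of $p$th powers is exactly $(1+2^{p-1})/2$ for every real $p\ge1$ outside the interval $(4,p_0)$, where $p_0=4.407\ldots$ solves $2^{p-1}=p(p-2)$. Inside this interval the formula is false: the best ratio is strictly larger, but by less than $4\cdot10^{-5}$. A single mechanism gives the upper bound for all $p\ge2$, and a trimmed version of it does so for $1<p<2$. For the expected $L_p$ norm our method gives upper bounds, which we do not claim to be tight.
\end{abstract}

\section{Introduction}

Suppose that $n$ agents live on the real line and that one facility is to be built for all of them. Each agent pays his distance to the facility, and only he knows where he lives. A planner collects reports and chooses a location, possibly at random. She cannot use payments, and she wants the mechanism to be \emph{strategyproof}: no agent should be able to lower his expected distance by lying. This requirement usually rules out the socially optimal location. Following Procaccia and Tennenholtz~\cite{pt13}, one therefore asks how closely a strategyproof mechanism can approximate the optimal social cost.

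The answer depends on how the distances are aggregated. For their sum, the median is both strategyproof and optimal. For their maximum, the best deterministic ratio is $2$ and the best randomized ratio is $3/2$; the latter is attained by the Left-Right-Middle (LRM) mechanism~\cite{pt13}. For the expected sum of squares, Feldman and Wilf~\cite{fw13} showed that the best ratios are again $2$ and $3/2$. Their mechanism tosses a fair coin to choose between the average report and the report of a random agent. They posed the extension to other exponents as an open problem.

Feigenbaum, Sethuraman and Ye~\cite{fsy17} solved the deterministic half of this problem. Their main theorem says that the median approximates the $L_p$ norm within $2^{1-1/p}$, that is, the sum of $p$th powers within $2^{p-1}$, and that no deterministic strategyproof mechanism does better. They evaluated randomized mechanisms by the expected $L_p$ norm. Under that measure they proved that LRM is optimal for two agents among shift and scale invariant mechanisms. They also proved that, for integer $p>2$, no fixed lottery over dictators, order statistics and the optimal location improves on the median. More recently, Chan, Lin and Wang~\cite{clw26} and Hastings~\cite{h26} analyzed the coordinate-wise median in higher dimensions. The first of these papers also bounds the expected $L_p$ norm of the Feldman--Wilf mechanism in every Euclidean space. For $p\ge2$ and an unrestricted number of agents, the bound is
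\begin{equation}\label{e:clw}
\tfrac12\big(2^{1-2/p}+2^{1-1/p}\big)
\end{equation}
times the optimum. Thus randomization is known to help for every $p\ge2$, but for $2<p<\infty$ these results leave a gap between the upper and lower bounds.

This paper proves the randomized counterpart of the theorem of Feigenbaum, Sethuraman and Ye. As Feldman and Wilf do for $p=2$, we evaluate a mechanism by the expected sum of the $p$th powers of the distances. For deterministic mechanisms this is equivalent to using the $L_p$ norm. For randomized mechanisms, a guarantee of this kind implies one for the expected norm. Let $p_0=4.407\ldots$ be the root of $2^{p-1}=p(p-2)$ that exceeds $4$. We show that the best ratio of any randomized strategyproof mechanism equals
\[
R_p=\frac{1+2^{p-1}}2 \qquad\text{if and only if}\qquad 1\le p\le4 \ \text{ or }\ p\ge p_0 .
\]
For these exponents, randomization removes exactly half of the worst-case excess cost of the median, and two agents are as hard to serve as any larger population. For $4<p<p_0$, two groups of slightly unequal sizes turn out to be harder than two equal groups. There we locate the best ratio strictly between $R_p$ and $R_p+4\cdot10^{-5}$.

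Section 2 describes the model. Section 3 contains the upper bounds. For $p\ge2$ we find the exact ratio of the Feldman--Wilf mechanism, by splitting a profile into \emph{nested} two-point distributions with a common mean. As a by-product we improve on~\eqref{e:clw} for every $p>2$. For $1<p<2$ we run the same mechanism on the central fraction $(p-1)/2$ of the reports. Section 4 contains the lower bounds, which assume neither invariance nor that the facility lies between the reports, and concludes with the main result, Theorem~\ref{t:main}. Section 5 lists what remains open.

\section{Model}

There are $n\ge2$ agents, and a \emph{profile} is a vector $\x=(x_1,\ldots,x_n)\in\R^n$. We write $x_{[1]}\le\cdots\le x_{[n]}$ for its entries in sorted order. A \emph{mechanism} $f$ assigns a random location $f(\x)\in\R$ to every profile of every size.

\begin{definition}
A mechanism $f$ is strategyproof if $\E|x_i-f(\x)|\le\E|x_i-f(\x')|$ whenever $\x$ and $\x'$ differ only in the entry of agent $i$.
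\end{definition}

Fix a real number $p\ge1$, and let $sc(\x,y)=(\sum_i|x_i-y|^p)^{1/p}$.

\begin{definition}
The approximation ratio of $f$ is the least $\alpha\in[1,\infty]$ such that
\[
\E\big[sc(\x,f(\x))^p\big]\;\le\;\alpha\,\min_y sc(\x,y)^p\qquad\text{for all }\x .
\]
The norm ratio of $f$ is defined in the same way, with $sc$ in place of $sc^p$.
\end{definition}

The norm ratio is the measure used in~\cite{fsy17,clw26}. By Jensen's inequality it is at most the $p$th root of the approximation ratio, with equality for deterministic mechanisms. When $p=1$ the median has ratio $R_1=1$, so from now on we assume $p>1$. Throughout the paper,
\[
q=p-1,\qquad c=2^q,\qquad h_r(s)=\frac{(1+s)^r+(1-s)^r}2=\sum_{j\ge0}\binom r{2j}s^{2j},\qquad W(s)=h_{1/q}(s)^{-q}.
\]
Here $|s|<1$, and for $r>0$ the series also converges absolutely at $s=\pm1$. For a random variable $X$, we write $X'$ for an independent copy.

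\paragraph{Example.} Put a fraction $t=(1+s)/2$ of the agents at $1$ and the rest at $-1$, where $|s|<1$. Let $X$ be the location of a random agent. Then $\E X=s$, and a facility at $y$ has a cost per agent of
\[
G_s(y)=\E|X-y|^p=\frac{1+s}2|1-y|^p+\frac{1-s}2|1+y|^p .
\]
We will use the formulas
\begin{equation}\label{e:two}
\E|X-s|^p=(1-s^2)h_q(s),\qquad \E|X-X'|^p=(1-s^2)c,\qquad \min_yG_s(y)=(1-s^2)W(s).
\end{equation}
The first two are immediate. For the third, the derivative of $G_s$ vanishes where $t(1-y)^q=(1-t)(1+y)^q$, and the value there is $2^pt(1-t)\big(t^{1/q}+(1-t)^{1/q}\big)^{-q}$. When $s=0$ the optimal cost is $1$ and the median pays $c$. The LRM lottery, which chooses $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, pays $R_p$.

\bigskip

The exceptional exponents are those at which $\varepsilon=q^2-1-2^q=p(p-2)-c$ is positive.

\begin{lemma}\label{l:window}
There is a number $p_0\in(4,4.5]$ such that $\varepsilon>0$ if and only if $4<p<p_0$. Moreover, $\varepsilon<0.06$ for all $p$.
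\end{lemma}

\begin{proof}
As a function of $q\ge0$, $\varepsilon$ has second derivative $2-2^q\ln^22$. So it is convex up to some $q_1\in(2,3)$ and concave afterwards. We have $\varepsilon(3)=0$ and $\varepsilon'(3)=6-8\ln2\in(0,0.46)$. Concavity gives $\varepsilon<0$ on $[q_1,3)$, and then convexity and $\varepsilon(0)<0$ give $\varepsilon<0$ on $[0,q_1]$. For $q\ge3$ we have $\varepsilon''\le-1.84$, so $\varepsilon\le0.46(q-3)-0.92(q-3)^2\le0.0575$. Hence there is exactly one root beyond $3$, and it is at most $3.5$.
\end{proof}

\section{The Trimmed Average Mechanism}

Let $Q(u)=x_{[\lceil nu\rceil]}$, $0<u<1$, be the quantile function of the reports. Given $\theta\in(0,1]$, let $Z=Q(U)$, where $U$ is uniform on $(\frac{1-\theta}2,\frac{1+\theta}2)$. The mechanism $f_\theta$ places the facility at $\E Z$ with probability $\frac12$, and at a sample of $Z$ with probability $\frac12$.

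Thus $f_1$ is the mechanism that Feldman and Wilf designed for $p=2$. Every $f_\theta$ belongs to their family of parameterized boomerang mechanisms, and sampling from a central range of ranks also appears in~\cite{bft15}. What is ours is the choice of $\theta$ and the analysis. The next lemma is a special case of a theorem in~\cite{fw13}; we include a short proof.

\begin{lemma}\label{l:sp}
The mechanism $f_\theta$ is strategyproof.
\end{lemma}

\begin{proof}
Whatever the reports are, an agent located at $t$ pays
\[
\tfrac12\E|Z-t|+\tfrac12|\E Z-t|=\max\{\E(Z-t)^+,\ \E(t-Z)^+\}.
\]
The quantity $\E(Z-t)^+$ is a fixed nonnegative combination of the order statistics of the numbers $(x_i-t)^+$, so it is nondecreasing in each of these numbers. A truthful report makes the agent's own number zero, and hence minimizes $\E(Z-t)^+$. The same holds for $\E(t-Z)^+$.
\end{proof}

\subsection{Exponents $p\ge2$: Reduction to Two Locations}

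If $X$ is the location of a random agent, then the expected cost per agent of $f_1$ is
\begin{equation}\label{e:cost}
\tfrac12\big(\E|X-\E X|^p+\E|X-X'|^p\big).
\end{equation}
The two terms are largest on different profiles, so they must be bounded together. We do this by writing the law of $X$ as a mixture of two-point laws with the same mean. Such mixtures are classical (see Pinelis~\cite{pin09}), and two-point laws are known to be extremal for the first term alone~\cite{mori09,pin11}. The difficulty is that the second term is quadratic in the law. The following lemma controls its cross terms. For finitely supported signed measures, write $I(\nu,\nu')=\iint|x-y|^p\,d\nu(x)\,d\nu'(y)$.

\begin{lemma}\label{l:nested}
Let $p\ge2$, and let $\nu,\nu'$ be finitely supported probability measures with the same mean. Suppose that $\nu$ is supported on the endpoints of an interval that contains the support of $\nu'$. Then $2I(\nu,\nu')\le I(\nu,\nu)+I(\nu',\nu')$.
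\end{lemma}

\begin{proof}
Put $\sigma=\nu-\nu'$. We must show that $I(\sigma,\sigma)\ge0$. Every affine function has $\sigma$-integral zero.

Suppose first that $p\ge3$. Every convex function has a nonnegative $\sigma$-integral: after its chord over the interval is subtracted, it is zero on the support of $\nu$ and nonpositive on the support of $\nu'$. Let $\phi(x)=\int|x-y|^p\,d\sigma(y)$. Since $|x-y|^{p-2}$ is convex in $y$,
\[
\phi''(x)=pq\int|x-y|^{p-2}\,d\sigma(y)\ge0 .
\]
So $\phi$ is itself convex, and $I(\sigma,\sigma)=\int\phi\,d\sigma\ge0$.

For $p=2$, expanding the square gives $\iint(x-y)^2\,d\sigma\,d\sigma=0$. For $2<p<3$ we use a standard Fourier argument. By a change of variable, there is a constant $C>0$ such that
\[
|z|^p=C\int_0^\infty\Big(\cos uz-1+\frac{u^2z^2}2\Big)\frac{du}{u^{p+1}}\qquad\text{for all }z\in\R .
\]
Put $z=x-y$ and integrate against $\sigma$ in both variables. The polynomial terms vanish, which leaves $I(\sigma,\sigma)=C\int_0^\infty|\int e^{iux}d\sigma(x)|^2\,u^{-p-1}du\ge0$.
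\end{proof}

For $\gamma>0$, define
\[
K(\gamma)=\max_{0\le s\le1}\frac{\gamma h_q(s)+c}{W(s)} .
\]

\begin{lemma}\label{l:reduce}
Let $p\ge2$ and $\gamma>0$. For every finitely supported real random variable $X$ and every $y\in\R$,
\[
\gamma\,\E|X-\E X|^p+\E|X-X'|^p\le K(\gamma)\,\E|X-y|^p .
\]
\end{lemma}

\begin{proof}
The claim is trivial if $X$ is constant. If $X$ takes two values, it follows from~\eqref{e:two} after an affine change of coordinates.

In general, let $\pi$ be the law of $X$ and let $m$ be its mean. Let $\nu_1$ be the law with mean $m$ on the two extreme points of the support of $\pi$. Subtract from $\pi$ the largest multiple $\lambda_1\nu_1$ that leaves a nonnegative measure. If the remainder is nonzero, it has barycenter $m$ and a strictly smaller support. Repeat until the remainder is zero or is a mass at $m$; in the latter case take that mass as the last component. This gives a convex combination $\pi=\sum_j\lambda_j\nu_j$, in which every $\nu_j$ has mean $m$ and at most two atoms. For $i<j$ the pair $(\nu_i,\nu_j)$ satisfies the hypothesis of Lemma~\ref{l:nested}. Therefore
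\[
\E|X-X'|^p=\sum_{i,j}\lambda_i\lambda_jI(\nu_i,\nu_j)\le\sum_j\lambda_jI(\nu_j,\nu_j).
\]
Both $\E|X-m|^p$ and $\E|X-y|^p$ are linear in the law of $X$. So the claim follows by applying the one- and two-point cases to each $\nu_j$ and summing with weights $\lambda_j$.
\end{proof}

What remains is a problem in one variable.

\begin{lemma}\label{l:onevar}
Let $p\ge2$. If $p\notin(4,p_0)$ then $K(1)=1+c$. If $p\in(4,p_0)$ then $K(1)<1+c+8\cdot10^{-5}$.
\end{lemma}

\begin{proof}
Taking $s=0$ shows that $K(1)\ge1+c$. For the upper bounds, write
\[
\frac{h_q(s)+c}{W(s)}=1+c+\frac{\Delta(s)}{W(s)},\qquad\text{where}\quad \Delta=(h_q-1)-(1+c)(W-1).
\]
Let $r=1/q\in(0,1]$ and $\kappa=(1-r)/2$, so that $\binom q2=\kappa q^2$. The series $D=1-h_r$ has nonnegative coefficients, and it begins with $\kappa rs^2+\kappa r\frac{(2-r)(3-r)}{12}s^4$. Since $W=(1-D)^{-q}\ge1+qD+\frac{q(q+1)}2D^2$, we get
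\begin{equation}\label{e:W}
W(s)\ge1+\kappa s^2+\kappa\Big(\frac{(2-r)(3-r)}{12}+\frac{1-r^2}4\Big)s^4\ge1 .
\end{equation}

If $1\le q\le2$, all coefficients of $h_q$ are nonnegative. Hence
\[
h_q(s)-1\le(2^{q-1}-1)s^2\le(q-1)s^2=2q\kappa s^2 .
\]
Also $1+c\ge q+2\ge2q$, so $\Delta\le0$. If $2\le q\le3$, then $\binom q{2j}\le0$ for $j\ge2$. So $h_q(s)-1\le\kappa q^2s^2$, and $\Delta(s)\le\kappa\varepsilon s^2\le0$ by Lemma~\ref{l:window}.

Now let $q>3$. Then $\kappa\ge\frac13$, and the coefficient of $s^4$ in~\eqref{e:W} is at least $\frac13(\frac{10}{27}+\frac29)=\frac{16}{81}$. Taylor's formula gives
\[
h_q(s)=1+\kappa q^2s^2+e(s)s^4,\qquad e(s)=4\binom q4\int_0^1(1-t)^3h_{q-4}(st)\,dt ,
\]
and consequently
\begin{equation}\label{e:Delta}
\Delta(s)\le s^2\Big[\kappa\varepsilon+\Big(e(s)-\tfrac{16}{81}(1+c)\Big)s^2\Big].
\end{equation}
On $[0,1)$, the function $h_{q-4}$ is nonincreasing if $4\le q\le5$ and nondecreasing otherwise. The same is therefore true of $e$. Its endpoint values are $e(0)=\binom q4$ and $e(1)=\frac c2-1-\kappa q^2$. There are three cases.

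\begin{enumerate}
\item $4\le q\le5$. Here $\varepsilon\le0$. The logarithmic derivative of $\binom q4$ is at least $\frac15+\frac14+\frac13+\frac12>\ln2$, so $\binom q4/(1+2^q)$ is largest at $q=5$. Thus $e(s)\le\frac5{33}(1+c)<\frac{16}{81}(1+c)$, and $\Delta\le0$.

\item $q\notin[4,5]$ and $\varepsilon\le0$. Replace $e(s)$ by its upper bound $e(1)$. The bracket in~\eqref{e:Delta} becomes affine in $s^2$. At $s=0$ it equals $\kappa\varepsilon\le0$. At $s=1$ it equals $\frac c2-1-(1+c)(\kappa+\frac{16}{81})$, which is negative because $\kappa+\frac{16}{81}>\frac12$. So $\Delta\le0$.

\item $\varepsilon>0$. By Lemma~\ref{l:window}, $q\le3.5$ and $\varepsilon<0.06$; in particular $\kappa\le\frac5{14}$. From $c<q^2-1$ we get $e(1)<\frac{q-3}2\le\frac14$, while $\frac{16}{81}(1+c)\ge\frac{16}9$. Hence
\[
\Delta(s)\le\kappa\varepsilon s^2-\tfrac32s^4\le\frac{\kappa^2\varepsilon^2}6<8\cdot10^{-5}.
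\]
\end{enumerate}
Since $W\ge1$, this proves the lemma.
\end{proof}

\begin{thm}\label{t:large}
For every $p\ge2$, the approximation ratio of $f_1$ is exactly $K(1)/2$. This equals $R_p$ if $p\notin(4,p_0)$, and is less than $R_p+4\cdot10^{-5}$ otherwise.
\end{thm}

\begin{proof}
By~\eqref{e:cost} and Lemma~\ref{l:reduce}, the ratio is at most $K(1)/2$. By~\eqref{e:two}, the profiles of the Example attain $(h_q(s)+c)/(2W(s))$ for every rational $s\in[0,1)$, so equality holds. The rest is Lemma~\ref{l:onevar}.
\end{proof}

The mechanism $f_1$ makes sense in Euclidean space $\R^d$, with the centroid as the average, and it remains strategyproof there~\cite{tyz20}. Indeed, a lie of length $\delta$ gains at most $\delta/(2n)$ through the centroid and loses $\delta/(2n)$ through the sample.

\begin{corollary}\label{c:norm}
For $p\ge2$, Theorem~\ref{t:large} holds in every Euclidean space $\R^d$, and the norm ratio of $f_1$ there is at most
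\[
\inf_{\gamma>0}\ \tfrac12\big(1+\gamma^{-1/q}\big)^{q/p}K(\gamma)^{1/p}.
\]
For every $p>2$ this is strictly less than~\eqref{e:clw}.
\end{corollary}

\begin{proof}
If $g$ is a standard Gaussian vector, then $\E|\langle g,v\rangle|^p$ is a fixed multiple of $\|v\|^p$. Applying Lemma~\ref{l:reduce} to $\langle g,X\rangle$ and $\langle g,y\rangle$ and averaging over $g$ extends that lemma to $\R^d$. This proves the first claim.

Scale so that $\min_y\E\|X-y\|^p=1$, and put $A^p=\E\|X-\E X\|^p$ and $B^p=\E\|X-X'\|^p$. By Jensen's inequality the norm ratio on this profile is at most $(A+B)/2$. By H\"older's inequality,
\[
A+B\le(1+\gamma^{-1/q})^{q/p}(\gamma A^p+B^p)^{1/p},
\]
which gives the stated bound. For $\gamma=2^{q/p}$, this inequality is an equality at $(A,B)=(2^{1-2/p},2^{1-1/p})$. So the last claim follows from $K(\gamma)<\gamma2^{p-2}+c$. This holds for $p>2$ because $h_q\le2^{p-2}$, with strict inequality at $s=0$, and $W(s)>1$ for $s>0$.
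\end{proof}

\subsection{Exponents $1<p<2$: Trimming the Reports}

As $p$ tends to $1$, an optimal mechanism must do as well as the median. We therefore take $\theta=q/2$. Throughout this subsection $0<q<1$, and $\bar q=1-q$. We begin with two elementary estimates.

\begin{lemma}\label{l:chord}
For $y,z\in[-1,1]$ we have $|z-y|^p\ge G_z(y)-(1-z^2)$ and $G_z(y)\ge1-\frac p{2q}z^2$.
\end{lemma}

\begin{proof}
The first claim is an equality at $z=\pm1$, so let $|z|<1$. The number $G_z(y)$ is the value at $z$ of the chord of $t\mapsto|t-y|^p$ over $[-1,1]$. Hence
\[
G_z(y)-|z-y|^p=\frac{1-z^2}2\int_{-1}^1\tau(t)\,pq|t-y|^{q-1}dt,
\]
where $\tau$ is the tent function with $\tau(\pm1)=0$ and $\tau(z)=1$. For $0<\lambda<1$, the set $\{\tau>1-\lambda\}$ is an interval of length $2\lambda$. The integral of $pq|t-y|^{q-1}$ over such an interval is largest when the interval is centered at $y$, and is then $2p\lambda^q$. So the integral above is at most $\int_0^12p\lambda^q\,d\lambda=2$.

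For the second claim, write $G_z(y)=h_p(y)-zk(y)$, where $k(y)=\frac12((1+y)^p-(1-y)^p)$. The coefficients of $h_p$ are nonnegative, so $h_p(y)\ge1+\frac{pq}2y^2$. Also $k'=ph_q\in[0,p]$, so $|k(y)|\le p|y|$. Minimizing the resulting quadratic in $|y|$ gives the claim.
\end{proof}

\begin{lemma}\label{l:const}
Define
\[
b=\frac{(2-q)(c-1)}q,\qquad d=b-1-\frac{q\bar q}2,\qquad S=\frac{(1+c)(3-q)}4-b,\qquad B=(1+c)\bar q-b .
\]
Then $d\ge0$, $S\ge\frac19$, and for all $a,z\in[0,1]$,
\begin{equation}\label{e:const}
(1+z)(B-dz^2)-\bar q(1-a)-da^2\le\tfrac23\bar qa .
\end{equation}
\end{lemma}

\begin{proof}
We have $d=\frac{2-q}q\big(c-1-\frac{pq}2\big)$, which is nonnegative because $c=h_p(1)\ge1+\frac{pq}2$.

Let $\ell=\ln2$. As a power series in $q$, $b$ has constant term $2\ell$, and the coefficient of $q^j$ for $j\ge1$ is $\frac{\ell^j}{j!}(\frac{2\ell}{j+1}-1)<0$. So $b$ is concave. Its slope at $q=0$ is $\ell^2-\ell<-\frac15$, its value at $q=1$ is $1$, and $2\ell-1>\frac38$. Thus
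\[
1+\tfrac38\bar q\le b\le2\ell-\tfrac q5 .
\]
Together with $1+\frac23q\le c\le1+q$, this gives
\[
S\ge\tfrac32-\tfrac{q^2}6-2\ell+\tfrac q5\ge\tfrac32-2\ell>\tfrac19,\qquad B\le\tfrac58\bar q-q^2,\qquad d\ge\bar q\big(\tfrac38-\tfrac q2\big).
\]
We prove~\eqref{e:const} in two cases.
\begin{enumerate}
\item $q\ge\frac5{12}$. Then $q^2\ge\frac{25}{84}\bar q\ge\frac7{24}\bar q$, so $B\le\bar q/3$. The left side of~\eqref{e:const} is at most $\bar q(a-\frac13)\le\frac23\bar qa$.

\item $q<\frac5{12}$. Then $d\ge\bar q/6$. Since $\frac q2z^2-q^2\le\frac{z^4}{16}\le\frac{z^2}{16}$,
\[
B-dz^2\le\bar q\big(\tfrac58-q^2-\tfrac38z^2+\tfrac q2z^2\big)\le\tfrac5{16}\bar q(2-z^2).
\]
From $z^3\ge z^2-\frac z4$ we get $\frac83-(1+z)(2-z^2)\ge2z^2-\frac94z+\frac23>0$. So the left side of~\eqref{e:const} is at most $\bar q(\frac56-1+a-\frac16a^2)=\bar q\big(\frac23a-\frac16(1-a)^2\big)$. \qedhere
\end{enumerate}
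\end{proof}

The next lemma handles the case in which all the trimmed agents sit at $\pm1$.

\begin{lemma}\label{l:core}
Let $Z$ take values in $[-1,1]$, let $\theta=q/2$, and put $F(y)=(1-\theta)G_0(y)+\theta\,\E|Z-y|^p$. Then $F(\E Z)+\E F(Z)\le(1+c)F(y)$ for all $y\in\R$.
\end{lemma}

\begin{proof}
The minimum of $F$ lies in $[-1,1]$, so we may assume $|y|\le1$. Put
\[
m=\E Z,\qquad a=|m|,\qquad v=1-\E Z^2,\qquad w=1-\E|Z|,
\]
and note that $0\le w\le1-a\le1-a^2$. Since $G_z$ is affine in $z$, Lemma~\ref{l:chord} gives
\begin{equation}\label{e:Fy}
F(y)\ge G_{\theta m}(y)-\theta v\ge1-\theta\big(\tfrac p4a^2+v\big).
\end{equation}

For $-1\le z'\le z\le1$ we have $1-zz'-(z-z')=(1-z)(1+z')\ge(1-|z|)(1-|z'|)$. Hence
\[
\E|Z-m|\le1-a^2-(1-a)w,\qquad \E|Z-Z'|\le1-a^2-w^2 .
\]
The variance of $Z$ is $1-a^2-v$. The weighted AM--GM inequality gives $t^p\le\bar qt+qt^2$ for $t\ge0$. Applying it to $t=|Z-m|$ and to $t=|Z-Z'|/2$, we get
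\[
\E|Z-m|^p\le1-a^2-qv-\bar q(1-a)w,\qquad \E|Z-Z'|^p\le c\,(1-a^2-qv-\bar qw^2).
\]
The coefficients of $h_p$ are nonnegative and sum to $c$, so $h_p(z)\le1+\frac{pq}2z^2+(c-1-\frac{pq}2)z^4$ for $|z|\le1$. In the notation of Lemma~\ref{l:const}, this reads
\[
(1-\theta)G_0(z)\le1-\theta+\theta\big[bz^2-dz^2(1-z^2)\big].
\]
Combining these estimates, and using $1-\theta+\theta b=(1-\theta)c$, we obtain
\begin{align*}
F(m)&\le1+\theta\big[(b-1)a^2-da^2w-qv-\bar q(1-a)w\big],\\
\E F(Z)&\le c-\theta\big[bv+d\,\E[Z^2(1-Z^2)]+c(a^2+qv+\bar qw^2)\big].
\end{align*}
Add these two bounds and subtract $1+c$ times~\eqref{e:Fy}. The result is
\begin{align*}
\frac{F(m)+\E F(Z)-(1+c)F(y)}\theta
&\le-Sa^2+\E\big[(1-Z^2)(B-dZ^2)\big]-\big(\bar q(1-a)+da^2\big)w-c\bar qw^2\\
&\le-\tfrac19a^2+\bar q\big(\tfrac23aw-w^2\big)\;\le\;0 .
\end{align*}
For the second inequality, take $z=|Z|$ in~\eqref{e:const}, multiply by $1-|Z|$, and take expectations. The third holds because $\frac23aw-w^2\le\frac19a^2$.
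\end{proof}

\begin{thm}\label{t:small}
For $1<p<2$, the approximation ratio of $f_{(p-1)/2}$ is at most $R_p$.
\end{thm}

\begin{proof}
We pair opposite ranks, as in the analysis of the median in~\cite{fsy17}. Let $Z$ be as in the definition of the mechanism. For $0<u<\frac{1-\theta}2$, put
\[
F_u(y)=\frac{1-\theta}2\big(|Q(u)-y|^p+|Q(1-u)-y|^p\big)+\theta\,\E|Z-y|^p .
\]
We claim that $F_u(\E Z)+\E F_u(Z)\le(1+c)F_u(y)$ for all $y$. Note that $Q(u)\le Z\le Q(1-u)$. If $Q(u)<Q(1-u)$, the claim is Lemma~\ref{l:core} after an affine change of coordinates. Otherwise its left side is zero. The average of $F_u(y)$ over $u$ is $\int_0^1|Q(t)-y|^p\,dt=sc(\x,y)^p/n$. Averaging the claim therefore gives $2\,\E[sc(\x,f_\theta(\x))^p]\le(1+c)\,sc(\x,y)^p$.
\end{proof}

\section{Lower Bounds}

Our lower bounds use profiles with two groups of agents, as do those of~\cite{pt13,fw13,fsy17}. The new points are that the groups may have different sizes, and that for some exponents this matters.

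\subsection{Two Groups of Agents}

A group of agents at one location cannot gain by switching to a common false report~\cite{fw13}. To see this, switch the reports one at a time: by strategyproofness, no step decreases the expected distance of the facility from the true location.

Feigenbaum, Sethuraman and Ye derived a first-order condition for an invariant mechanism from a small outward lie. We use a discrete form of their condition, and replace invariance by averaging over shifts and summing over scales. Define
\[
\rho(s)=\min_{-1\le y\le1}\tfrac12\big[G_s(y)+c(1-sy)\big].
\]
This is the least cost, on the profile of the Example, of a lottery that chooses some $y$ with probability $\frac12$, and otherwise a random endpoint with mean $y$.

\begin{lemma}\label{l:groups}
Suppose that $n(1+s)/2$ is an integer and that $|s|\le\frac{p-1}{p+1}$. Then every strategyproof mechanism has approximation ratio at least $\rho(s)/\min_yG_s(y)$ on profiles with $n$ agents.
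\end{lemma}

\begin{proof}
Write $G=G_s$ and $\rho=\rho(s)$. Note that $G(\pm1)=c(1\mp s)$. Put $\beta_\pm=G(\pm1)-\rho$. Taking $y=\pm1$ in the definition of $\rho$ shows that $\beta_\pm\ge0$. For an integer $L\ge2$, let
\[
g_L(t)=|L-1-Lt|-(L-1)|1-t|,\qquad \Lambda_L(y)=\rho+\beta_+g_L\Big(\frac{1+y}2\Big)+\beta_-g_L\Big(\frac{1-y}2\Big).
\]
The function $g_L$ equals $-t$ for $t\le1-1/L$, equals $t$ for $t\ge1$, and is affine in between.

We first show that
\begin{equation}\label{e:dual}
\Lambda_L\le G+\eta_L\ \text{ on }\R,\qquad\text{for constants }\eta_L\to0 .
\end{equation}
For $|y|\le1-2/L$ we have $\Lambda_L(y)=2\rho-c(1-sy)\le G(y)$, by the definition of $\rho$. At $\pm1$ the functions $\Lambda_L$ and $G$ agree. Beyond these points $\Lambda_L$ grows at rate $(\beta_++\beta_-)/2=c-\rho$, which is at most $c(1+|s|)/2$ because $\rho\ge c(1-|s|)/2$. The function $G$ grows at rate at least $pc(1-|s|)/2$, which is no smaller by our assumption on $s$. So $\Lambda_L\le G$ for $|y|\ge1$. On each of the two remaining intervals, $\Lambda_L$ is affine and is at most $G$ at the endpoints. These intervals have length $2/L$, so~\eqref{e:dual} follows from the continuity of $G$.

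Now consider a strategyproof mechanism with finite ratio $\alpha$, and put $\Gamma=\alpha\min G$. Fix a left group of $n(1-s)/2$ agents, and let the other agents form the right group. For integers $i\ge0$ and $L\ge1$, place the groups at $i$ and $i+L$, and write the resulting facility location as $i+LT_{i,L}$. Then
\begin{equation}\label{e:guar}
\E\,G(2T_{i,L}-1)\le\Gamma .
\end{equation}
In particular, $\E|T_{i,L}|$ is bounded uniformly in $i$ and $L$.

Let $L\ge2$. When the groups are at $(i,i+L-1)$, the right group cannot gain by reporting $i+L$. When they are at $(i+1,i+L)$, the left group cannot gain by reporting $i$. These two facts say that
\begin{align*}
(L-1)\,\E|1-T_{i,L-1}|&\le\E|L-1-LT_{i,L}|=(L-1)\,\E|1-T_{i,L}|+\E\,g_L(T_{i,L}),\\
(L-1)\,\E|T_{i+1,L-1}|&\le\E|LT_{i,L}-1|=(L-1)\,\E|T_{i,L}|+\E\,g_L(1-T_{i,L}).
\end{align*}
Let $\operatorname{LIM}_i$ be a Banach limit, that is, a positive, shift invariant linear functional on bounded sequences that fixes constants. Put
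\[
v_L=\operatorname{LIM}_i\ \E\big[\beta_+|1-T_{i,L}|+\beta_-|T_{i,L}|\big].
\]
The sequence $(v_L)$ is bounded. Multiply the two incentive constraints by $\beta_+$ and $\beta_-$ respectively, add them, and use~\eqref{e:dual} and~\eqref{e:guar}. Applying $\operatorname{LIM}_i$ gives
\[
(L-1)(v_{L-1}-v_L)\le\Gamma+\eta_L-\rho .
\]
If $\Gamma<\rho$, then $v_L-v_{L-1}\ge\frac{\rho-\Gamma}{2(L-1)}$ for all large $L$. The harmonic series diverges, so this contradicts the boundedness of $(v_L)$. Hence $\Gamma\ge\rho$.
\end{proof}

\subsection{The Best Possible Ratio}

\begin{thm}\label{t:lower}
Let $p>1$. On profiles with $n$ agents, every strategyproof mechanism has approximation ratio at least $R_p$ if $n$ is even, and at least $R_p-o(1)$ as $n\to\infty$ through odd values. If $4<p<p_0$, there is an $\eta>0$, depending only on $p$, such that the ratio is at least $R_p+\eta$ for all sufficiently large $n$.
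\end{thm}

\begin{proof}
The function $\rho(s)/\min G_s$ is continuous on $(-1,1)$ and equals $R_p$ at $s=0$. Lemma~\ref{l:groups} with $s=0$, or with $s=1/n$ for large odd $n$, gives the first two claims.

For the third we expand at $s=0$. Uniformly in $s$,
\[
G_s(y)=1-psy+\tfrac{pq}2y^2+O(|y|^3).
\]
The function $G_0$ is strictly convex with $G_0''(0)>0$. On $[-1,1]$, both $G_s(y)$ and $G_s(y)-csy$ differ from $G_0(y)$ by a function with derivative $O(|s|)$. So their minimizers are $O(|s|)$, and
\[
\min G_s=1-\frac p{2q}s^2+O(|s|^3),\qquad 2\rho(s)=1+c-\frac{(p+c)^2}{2pq}s^2+O(|s|^3).
\]
Since $p^2(1+c)-(p+c)^2=c\,(p(p-2)-c)=c\varepsilon$, it follows that
\[
\frac{\rho(s)}{\min G_s}=R_p+\frac{c\,\varepsilon}{4pq}\,s^2+O(|s|^3).
\]
If $4<p<p_0$, then $\varepsilon>0$. So for some $\eta>0$ the left side exceeds $R_p+\eta$ on an open subinterval of $(0,\frac{p-1}{p+1})$. For all large $n$, this interval contains an $s$ for which $n(1+s)/2$ is an integer, and Lemma~\ref{l:groups} applies.
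\end{proof}

We can now state the main result.

\begin{thm}\label{t:main}
Let $1\le p<\infty$, and let $\alpha_p$ be the infimum of the approximation ratios of randomized strategyproof mechanisms on the line, for the expected sum of $p$th powers of the costs.
\begin{enumerate}
\item If $p\notin(4,p_0)$, then $\alpha_p=\frac12(1+2^{p-1})$. This value is attained by the median for $p=1$, by $f_{(p-1)/2}$ for $1<p<2$, and by $f_1$ for $p\ge2$. It is also the best ratio for each fixed even number of agents.
\item If $p\in(4,p_0)$, then $\frac12(1+2^{p-1})<\alpha_p<\frac12(1+2^{p-1})+4\cdot10^{-5}$.
\end{enumerate}
\end{thm}

\begin{proof}
For $p=1$ the median has ratio $1$. For $p>1$, the upper bounds follow from Lemma~\ref{l:sp} and Theorems~\ref{t:large} and~\ref{t:small}, and the lower bounds from Theorem~\ref{t:lower}.
\end{proof}

\section{Discussion}

We have not determined $\alpha_p$ exactly for $4<p<p_0$. It lies between the two-group bound of Lemma~\ref{l:groups} and the ratio $K(1)/2$ of $f_1$. The gap is numerically negligible, but closing it would tell us whether profiles with two locations are the hardest ones for every $p$. The exact ratio for a fixed odd number of agents is also not settled by our bounds.

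Our lower bounds concern the expected sum of $p$th powers, and they do not transfer to the norm ratio. For the norm ratio we obtain the upper bound $\alpha_p^{1/p}$, which is below the median's $2^{1-1/p}$ for every $p>1$, and the bound of Corollary~\ref{c:norm}. We do not claim that either is tight.

Finally, Corollary~\ref{c:norm} gives the exact approximation ratio of $f_1$ in every Euclidean space for $p\ge2$, but not its optimality there. In higher dimensions a mechanism can build the facility off the line through the two groups, so Lemma~\ref{l:groups} does not apply.

\end{document}
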